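# A majority threshold for fair density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** García-Jurado, Méndez-Naya and Sánchez-Sellero proved that component efficiency and fairness single out the Shapley density estimator, whose best mean integrated squared error on $m$ observations has order $m^{-4/5}$. We impose both axioms exactly, but only on samples with at most $\rho m$ observations outside the support. The densities have known support $[0,1]$, on which they are bounded away from zero and Hölder smooth of order $s>2$, and the error is integrated over a fixed interior interval centered at $1/2$. With the bin width and the smoothing parameter chosen freely, the minimax risk has the unconstrained order $m^{-2s/(2s+1)}$ if $\rho<1/2$, and order $m^{-4/5}$ if $\rho>1/2$. In the second case the axioms impose the slower rate only between the quantiles of orders $1-\rho$ and $\rho$.

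**Key Words:** Component Efficiency, Density Estimation, Fairness, Minimax Risk, Shapley Value.

## 1 Introduction

Axioms and risk functions judge an estimator in different ways. An axiom constrains it on every conceivable sample, whereas its risk depends only on the samples that the model can produce. When axioms single out an estimator with a slow rate of convergence, it is natural to ask which samples are responsible.

This question arises from the work of García-Jurado, Méndez-Naya and Sánchez-Sellero (2004), from now on GMS. They associate a cooperative game with a sample and use its Shapley value as a density estimator. Adapting Myerson (1977), they prove that no other binned estimator satisfies component efficiency and fairness. Their expansion of its mean integrated squared error gives at best the order $m^{-4/5}$, so the two axioms seem to forbid any gain from smoothness beyond two derivatives. Their uniqueness proof, however, sends observations far away one after another, and so relies on samples that a compactly supported density cannot generate.

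The purpose of this note is to determine how many of those samples are needed to force the slow rate. We consider smooth densities on the unit interval that are bounded away from zero, and we measure the error on a central interval away from the endpoints. We require the axioms whenever at most a proportion $\rho$ of the sample lies outside the support. Even for $\rho=0$ they then hold with probability one. For every $\rho<1/2$ we construct an estimator that satisfies them and attains the unconstrained minimax rate. For every $\rho>1/2$ we prove that the rate of the Shapley estimator cannot be improved.

The limited accuracy of nonnegative kernels is classical; see Devroye and Penrod (1984) for a bound valid for all densities. Terrell and Scott (1980) and Gajek (1986) obtain faster nonnegative estimators, with no fairness requirement. In game theory, Dubey (1975) and Neyman (1989) show that uniqueness of the Shapley value can survive severe restrictions of the domain. Chakraborty, Luo and Barber (2026) study minimax risks under another constraint on the effect of one observation, algorithmic stability. We know of no earlier analysis of the axioms of GMS on a restricted set of samples.

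Section 2 sets up the problem and states the main theorem. Section 3 gives a local version of the characterization of GMS and deduces the lower bound. In section 4 we build corrections that preserve the axioms, and in section 5 we use them to remove the bias of the Shapley estimator.

## 2 The axioms on a restricted set of samples

We first recall the setting of GMS. Fix $\delta>0$ and an integer $k\ge0$, and put $h=\delta(k+\frac12)$. Bin $i$ is the interval $[\delta i,\delta(i+1))$, and $n(i)$ is the number of observations of the sample $\mathbf X=X_1,\dots,X_m$ in it. We write $[a..b]$ for the set of integers from $a$ to $b$. A *$\delta$-estimator* assigns to each sample a probability density $\hat f_{\mathbf X}$ that takes a constant value $\hat f_{\mathbf X}(i)$ on each bin $i$. The Shapley estimator is

$$\hat f_S(i)=\frac1{m\delta(2k+1)}\sum_{|b-i|\le k}n(b).$$

An observation in bin $b$ *covers* the bins $[b-k..b+k]$. Join two bins if some observation covers both. The connected components of this graph are intervals of integers, which we call the *components* of the sample. The *window*

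$$W_j=[j-k+1..j+k]$$

is the set of bins whose observations cover both $j$ and $j+1$. These two bins lie in the same component exactly when $W_j$ contains an observation.

We denote by $\mathbf X\setminus X_l$ any sample obtained by shifting $X_l$ to a bin at distance more than $2k$ from all bins occupied by $\mathbf X$. At a given sample $\mathbf X$ the axioms read as follows.

**CE (Component Efficiency).** If a component $D$ contains $m_D$ observations, then $\sum_{i\in D}\hat f_{\mathbf X}(i)=m_D/(m\delta)$.

**F (Fairness).** For every $l$ and every choice of $\mathbf X\setminus X_l$, the difference $\hat f_{\mathbf X}-\hat f_{\mathbf X\setminus X_l}$ is constant on the bins covered by $X_l$.

Equivalently, F says that shifting an observation of $W_j$ does not change the *increment* $\hat f(j+1)-\hat f(j)$. The Shapley estimator satisfies both axioms at all samples, and Theorem 2 of GMS states that it is the only $\delta$-estimator that does.

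Call an observation outside $[0,1)$ an *outlier*. For $\rho\in[0,1]$, a $\delta$-estimator is *$\rho$-fair* (for $k$) if it satisfies CE and F at every sample with at most $\rho m$ outliers. The case of GMS is $\rho=1$.

Fix $s>2$, $L>0$ and $0<\tau<1$. Let $\mathcal H$ be the class of densities that vanish outside $[0,1]$ and satisfy $f\ge\tau$ and $\|f-1\|_s\le L$ on $[0,1]$. Here $\|\cdot\|_s$ is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder seminorm of the last one, with exponent $s-\lceil s\rceil+1$. Let $P$ be the distribution function of $f$. For a compact interval $K\subset(0,1)$ of positive length, define

$$R_m(\rho,K)=\inf_{\delta,\,k,\,\hat f}\ \sup_{f\in\mathcal H}\ E\int_{\{x:\,P(x)\in K\}}(\hat f_{\mathbf X}(x)-f(x))^2\,dx,$$

where the observations are independent with density $f$, and $\hat f$ ranges over the $\rho$-fair $\delta$-estimators.

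**Theorem 1** *Fix $\rho$ and $K$, and let $m\to\infty$.*

*(a) If no $p\in K$ satisfies $1-\rho\le p\le\rho$, then $R_m(\rho,K)\asymp m^{-2s/(2s+1)}$. This applies to every $K$ when $\rho<1/2$.*

*(b) If some $p\in K$ satisfies $1-\rho<p<\rho$, then $R_m(\rho,K)\asymp m^{-4/5}$.*

*If the error is instead integrated over $[\gamma,1-\gamma]$, with $0<\gamma<1/2$ fixed, the order is $m^{-2s/(2s+1)}$ for $\rho<1/2$ and $m^{-4/5}$ for $\rho>1/2$.*

The proof is completed in section 5. Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and not on $m$, $\delta$, $k$, the sample or $f\in\mathcal H$.

## 3 A local characterization of the Shapley estimator

The first part of the next theorem is the induction of Myerson (1977) and GMS, with a count of the outliers that it creates. The second part explains the value $1/2$.

**Theorem 2** *Let $\hat f$ be $\rho$-fair, and put $u=\hat f-\hat f_S$.*

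*(a) If $\mathbf X$ has $t$ outliers and $D$ is a component with $t+m_D\le\rho m$, then $u_{\mathbf X}=0$ on $D$.*

*(b) If $\mathbf X$ has no outliers and at least $(1-\rho)m$ observations lie on each side of $W_j$, then $u_{\mathbf X}(j)=u_{\mathbf X}(j+1)$.*

**Proof.** We prove (a) by induction on $m_D$. If $m_D=0$, then $D$ is a single bin and CE gives the result. Otherwise, take any $j$ with $j,j+1\in D$ and shift an observation of $W_j$ far away. The new sample has at most $t+1$ outliers, and the components of $j$ and $j+1$ each contain at most $m_D-1$ observations. By induction, $u$ vanishes at both bins for the new sample. Hence F gives $u_{\mathbf X}(j)=u_{\mathbf X}(j+1)$. Thus $u_{\mathbf X}$ is constant on $D$, and CE makes the constant zero.

For (b), let $m_-$, $t$ and $m_+$ be the numbers of observations to the left of $W_j$, in it, and to its right. By hypothesis $t+m_\pm\le\rho m$. Shift the $t$ observations far away, one at a time. By F this preserves $u(j+1)-u(j)$. In the final sample $j$ and $j+1$ lie in different components, with at most $m_-$ and $m_+$ observations. Part (a) applies to both. □

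So for $\rho>1/2$ the central part of the estimate is the Shapley estimate plus a constant. One constant cannot cancel the bias, and this leads to the lower bound.

**Theorem 3** *Let $\rho>1/2$, and let $I\subset(1-\rho,\rho)$ be a compact interval of positive length. For all large $m$, all $\delta$ and $k$, and every $\rho$-fair $\delta$-estimator,*

$$\sup_{f\in\mathcal H}E\int_I(\hat f-f)^2\ge c\,m^{-4/5}.$$

**Proof.** Let $f_1(x)=1+c_0\cos2\pi x$ on $[0,1]$. Choose $c_0>0$ and $0<h_0<|I|$ so small that $f_1\in\mathcal H$, that $I$ is at distance more than $4h_0$ from $0$ and $1$, and that both $[0,\min I-h_0]$ and $[\max I+h_0,1]$ have probability greater than $1-\rho$ under $f_1$. Since $|f_1'|$ is bounded below on a subinterval of $I$,

$$\|v-f_1\|_{L^2(I)}\ge c\min(\delta,1)\quad\text{for every function $v$ constant on bins.}\tag{1}$$

Suppose first that $h\le h_0$, and sample from $f_1$. By Hoeffding's inequality and Theorem 2(b), $\hat f-\hat f_S$ is constant on $I$ with probability at least $1-2e^{-cm}$. Let $\Pi$ be the projection of $L^2(I)$ onto the functions with mean zero, and put $Z=\|\Pi(\hat f_S-f_1)\|^2$. We always have $Z\le C/h$, so the risk is at least $EZ-Ce^{-cm}/h$. Moreover,

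$$EZ=\|\Pi(E\hat f_S-f_1)\|^2+\int_I\operatorname{Var}\hat f_S(x)\,dx-\frac1{|I|}\operatorname{Var}\int_I\hat f_S .$$

Since $2mh\hat f_S(x)$ is binomial, the second term is at least $c/(mh)$. The subtracted term is at most $C/m$. On $I$,

$$E\hat f_S(x)-f_1(x)=-c_0\Big(1-\frac{\sin2\pi h}{2\pi h}\Big)\cos2\pi x+O(\delta).$$

Thus $\|\Pi(E\hat f_S-f_1)\|\ge ch^2-C\delta$. By (1) this norm is also at least $c\delta$, and the two bounds together make it at least a constant times $h^2$. For large $m$ the risk is therefore at least $ch^4+c/(mh)-C/m$, which is at least a constant times $m^{-4/5}$.

Suppose now that $h>h_0$. If $\delta>h_0/10$, then (1) suffices. Otherwise take an interval $I'\subset I$ of length $h_0/2$. Every observation in $I'$ covers all bins that meet $I'$. If two samples without outliers differ only by a move of $X_l$ within $I'$, we can choose the same $\mathbf X\setminus X_l$ for both. By F, their estimates differ by a constant on $I'$. The same is then true after any number of such moves.

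Choose a smooth $\psi\ne0$, supported in $I'$, such that $1+\psi\in\mathcal H$. Samples from the densities $1$ and $1+\psi$ can be coupled so that they differ only by moves within $I'$. As $\psi$ is orthogonal to the constants, the two errors in $L^2(I')$ add up to at least $\|\psi\|_{L^2}$. The maximal risk is then bounded below by a positive constant. □

## 4 Corrections that preserve the axioms

To improve on the Shapley estimator we need to change its increments. By F, the change at $j$ cannot depend on the observations in $W_j$. Yet CE forbids moving mass between $j$ and $j+1$ when $W_j$ is empty, and the estimate must remain nonnegative wherever the data are sparse. We meet these requirements with signed sums of uniform distributions on connected sets. This form is suggested by the dividends of Harsanyi (1963) and the fair allocation rules of Myerson (1980).

Fix $\rho<1$ and small $\varepsilon,\eta>0$. In this section $\delta=1/N$ for an integer $N$, and $1\le k\le m$, with $k/N$ sufficiently small in terms of $\eta$. The corrections depend on the sample only through

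$$z(b)=\max\{n(b)-1,0\}\quad(0\le b<N),\qquad z(b)=0\quad\text{otherwise}.$$

Put $|z|=\sum_bz(b)$ and $O=\{b:z(b)>0\}$. A shifted observation is alone in its new bin. Hence passing from $\mathbf X$ to $\mathbf X\setminus X_l$ changes $z$ at most in the original bin of $X_l$.

Call a map $z\mapsto u_z\in\mathbb R^{\mathbb Z}$ *blind* if, for every $j$, the increment $u_z(j+1)-u_z(j)$ does not depend on the coordinates of $z$ in $W_j$. Sums of blind maps are blind, and adding a blind map preserves the identity in F.

For $a\le b$, let $U_{a,b}$ be the uniform probability vector on $[a-k..b+k]$. It has only two nonzero increments. Therefore $\lambda(z)U_{a,b}$ is blind whenever the coefficient $\lambda$ does not depend on the coordinates in

$$[a-2k..a-1]\cup[b+1..b+2k].\tag{2}$$

Our signs come from an alternating count of chains, as in Philip Hall's formula for a Möbius function (see Rota (1964)). Let $e(y,q)$ be the sum of $(-1)^\ell$ over all chains $y=c_0<\dots<c_\ell=q$ in $O$ whose steps are at most $2k$. Thus $e(q,q)=1$ for $q\in O$, and

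$$\sum_{c=y}^{y+2k}e(c,q)=0\qquad(y\in O,\ y<q).\tag{3}$$

**Lemma 1** *The entries $e(y,q)$ belong to $\{-1,0,1\}$. If either argument is fixed, at most two of any $2k+1$ consecutive entries are nonzero. If $O=[0..N-1]$ and $0\le y\le q<N$, then $e(y,q)$ equals $1$ when $q-y\equiv0$, equals $-1$ when $q-y\equiv1$ modulo $2k+1$, and vanishes otherwise.*

**Proof.** Fix $q\in O$ and let $y$ decrease from $q$. We show inductively that the nonzero entries alternate between $1$ and $-1$, and that no three lie in $2k+1$ consecutive positions. If $y\notin O$, the new entry is zero. If $y\in O$, use (3). When $[y+1..y+2k]$ holds zero or two nonzero entries, the new entry is zero. When it holds one, that one is the most recent, and the new entry is its negative. Both properties persist.

The assertion for fixed $y$ follows by reflection. The periodic formula follows directly from (3). □

We now define the corrections. Let $t_j=(j+1)\delta$ be the point between bins $j$ and $j+1$, and put

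$$\mathcal J=\{j:2\eta\le t_j\le1-2\eta\},\qquad B_-=[0..k-1],\qquad B_+=[N-k..N-1].$$

Fix $j\in\mathcal J$. Put $p=j-k$. Among the $2k+1$ consecutive integers starting at $\lceil(1-\eta)N\rceil$, let $q$ be the one congruent to $p$ modulo $2k+1$. Then $p+2k+1<q$, and each of $[k..p]$ and $[q..N-k-1]$ has more than $2k$ elements. Define

$$\Gamma=\mathbf 1\{[k..p]\cup[q..N-k-1]\subset O\},$$

$$\sigma(y)=e(y,q)\,\mathbf 1\{O\cap[p+1..y-2k-1]=\emptyset\}\qquad(p<y\le q).$$

Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1-\rho-2\varepsilon]$ and to $0$ on $[1-\rho-\varepsilon,\infty)$. Let

$$H(z)=\frac{|O\cap B_-|}{k}\cdot\Big(\frac1k\sum_{b\in O\cap B_+}(b+k-j)\Big)\cdot g\Big(\frac1m\sum_{b\notin[p+1..q-1]}z(b)\Big).$$

Write $z^{a,b}$ for $z$ with its coordinates outside $[a..b]$ set to zero. For $a\in B_-$ and $b\in B_+$ put

$$\omega(a,b)=H(z^{a,b})-H(z^{a+1,b})-H(z^{a,b-1})+H(z^{a+1,b-1}).$$

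This vanishes unless $a,b\in O$, and telescoping gives $\sum_{a,b}\omega(a,b)=H(z)$. The correction at $j$ is

$$V_j=\Gamma\sum_{a\in B_-}\sum_{b\in B_+}\omega(a,b)\Big(\sum_{y=p+1}^{p+2k}\sigma(y)\,U_{a,b}+\sum_{y=p+2k+1}^{q}\sigma(y)\,U_{y,b}\Big).\tag{4}$$

We refer to the terms of the two inner sums as being of the first and second kind. Under the conditions of part (d) below, $V_j$ reduces to the fixed vector

$$S_j=\frac1{k^2}\sum_{a\in B_-}\sum_{b\in B_+}\big(\mathbf 1_{[j+1..b+k]}-(b+k-j)U_{a,b}\big).$$

Note that

$$S_j(i)=\mathbf 1\{i>j\}+\alpha+\beta j\qquad(0\le i<N),\tag{5}$$

where $\alpha$ and $\beta$ depend on neither $i$ nor $j$.

**Lemma 2** *The vectors $V_j$ have the following properties.*

*(a) If $d(z)$ depends only on the coordinates in $[k..j-k]$, then $d\,V_j$ is blind.*

*(b) $V_j$ is supported in one component of the sample. If $|z|\ge(1-\rho-\varepsilon)m$, its coordinates add up to zero.*

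*(c) For every sample and every $i\in\mathbb Z$,*

$$\sum_{j\in\mathcal J}|V_j(i)|\le C\,\frac Nk\sum_{|b-i|\le k}z(b).$$

*(d) If $O=[0..N-1]$ and $\sum_{b\le j}z(b)+\sum_{b\ge(1-\eta)N}z(b)\le(1-\rho-2\varepsilon)m$, then $V_j=S_j$.*

**Proof.** (a) The coefficient of a term of the first kind, including the factor $d$, depends only on the coordinates in $[a..b]$. That of a term of the second kind depends only on those in $[a..y-2k-1]\cup[y..b]$, because $p<y-2k$ and $y\le q$. In both cases the term is blind by (2).

(b) We may assume $\Gamma=1$. In a nonzero term we have $a,b\in O$, and $y$ is joined to $q$ by a chain in $O$ with steps at most $2k$. Since $\Gamma=1$, the chain extends to $b$. For a term of the first kind it also extends through $p$ to $a$. Hence every term is supported in the component of $q$.

The sum of the coordinates of $V_j$ is $H(z)\sum_y\sigma(y)$. Let $y_1$ be the least element of $O$ above $p$. Then

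$$\sum_y\sigma(y)=\sum_{y=y_1}^{y_1+2k}e(y,q).$$

If $y_1<q$, this is zero by (3). If $y_1=q$, the argument of $g$ in $H(z)$ is $|z|/m$, so $H(z)=0$ under the stated hypothesis.

(c) Put $\pi(b)=\mathbf 1\{b\in O\}/k+z(b)/m$. The quantity $H/N$ is the smooth function $x_1x_2\,g(x_3)$ of three bounded arguments, each a sum of contributions from single bins. Bins $a$ and $b$ contribute at most $C\pi(a)$ and $C\pi(b)$. Bounding the second derivatives gives

$$|\omega(a,b)|\le CN\pi(a)\pi(b).$$

The sum of $\pi$ over either $B_-$ or $B_+$ is at most $2$, and $\pi(b)\le2z(b)/k$. Each uniform vector in (4) has $[q..N-1]$ in its support, so its entries are at most $C/N$. The nonzero $\sigma(y)$ lie in $[y_1..y_1+2k]$, so by Lemma 1 there are at most two. In particular $|V_j(i)|\le C$.

If $i<k$, only terms of the first kind with $|a-i|\le k$ contribute to $V_j(i)$. If $i\ge N-k$, only terms with $|b-i|\le k$ contribute. In both cases $|V_j(i)|\le(C/k)\sum_{|b-i|\le k}z(b)$, and summing over $j$ gives the result.

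Let now $k\le i<N-k$, and put $T=O\cap[i-k..i+k]$. It is enough to show that $V_j(i)\ne0$ for at most $C(N/k)|T|$ values of $j$. This is clear if $|T|>k$, so suppose $|T|\le k$ and $V_j(i)\ne0$. Since $\Gamma=1$, the bin $i$ cannot lie in $[k..p]$ or $[q..N-k-1]$. Thus $p<i<q$.

If $i\le p+k$, then $p\in T$. This accounts for at most $|T|$ values of $j$.

If $i>p+k$, a contributing term of either kind has $y\le i+k$ and $e(y,q)\ne0$. Let $c$ be the largest integer not exceeding $i+k$ with $e(c,q)\ne0$. Either $c=q>i$, or (3) gives a nonzero entry in $[c+1..c+2k]$, in which case $c+2k>i+k$. So $c\in T$. All the values of $q$ lie among the same $2k+1$ consecutive integers, and Lemma 1 allows at most two of them for each $c\in T$. Each value of $q$ comes from at most $1+N/(2k+1)$ values of $j$. This gives the required count.

(d) The factor $g$ equals $1$ for $z$ and for all its truncations, so $\omega(a,b)=(b+k-j)/k^2$. By Lemma 1 and the choice of $q$, the only nonzero signs are $\sigma(p+2k)=-1$ and $\sigma(p+2k+1)=1$. Since $U_{p+2k+1,b}$ is uniform on $[j+1..b+k]$, formula (4) becomes $S_j$. □

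Write $V_j^-=V_j$. The reflection $b\mapsto N-1-b$ takes $S_j$ to $-S_{N-2-j}$. Indeed, each summand of $S_j$ is the unique vector on $[a-k..b+k]$ that has sum zero and is constant except for a unit step after $j$. Reflecting the construction and changing its sign therefore gives vectors $V_j^+$, $j\in\mathcal J$, which satisfy (b), (c) and the mirror images of (a) and (d), with the same $S_j$. In particular, their coefficients may depend on the coordinates in $[j+k+1..N-k-1]$.

## 5 Properties of the corrected estimator

Lemma 2 allows us to change the increment at $j$ using the data on one side of $W_j$, provided that this side holds a proportion of the sample somewhat smaller than $1-\rho$. When $\rho<1/2$, at least one side always qualifies. It remains to estimate the bias from that side.

**Theorem 4** *Suppose that no $p\in K$ satisfies $1-\rho\le p\le\rho$. Take*

$$N=\lfloor m/\log^2m\rfloor,\qquad\delta=1/N,\qquad k=\lfloor Nm^{-1/(2s+1)}\rfloor.$$

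*For all large $m$ there is a $\rho$-fair $\delta$-estimator with*

$$\sup_{f\in\mathcal H}E\int_{\{x:\,P(x)\in K\}}(\hat f-f)^2\le C\,m^{-2s/(2s+1)}.$$

*Moreover, at every sample it satisfies CE and $|\hat f-\hat f_S|\le C\sqrt h\,(\log m)^2\hat f_S$.*

**Proof.** Note that $h\sim m^{-1/(2s+1)}$, so $1/(mh)\sim h^{2s}$ and $\delta=o(h^{s+1})$.

*The estimator.* The open sets $(-\infty,1-\rho)$ and $(\rho,\infty)$ cover $K$. Hence there are $\varepsilon>0$ and smooth compactly supported functions $w_-,w_+$ such that $w_-+w_+=1$ near $K$, $w_-$ vanishes on $[1-\rho-5\varepsilon,\infty)$, and $w_+$ vanishes on $(-\infty,\rho+5\varepsilon]$.

Choose $\eta$ so that $4(1+L)\eta$ is smaller than both $\varepsilon$ and the distance from $K$ to $\{0,1\}$. Then $P(x)\in K$ implies $4\eta\le x\le1-4\eta$. Let $\theta$ be smooth, supported in $[3\eta,1-3\eta]$, and equal to $1$ near $[4\eta,1-4\eta]$.

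We use a one-sided kernel of high order, a standard tool for boundary estimation (Gasser and Müller (1979)). Let $\kappa$ be smooth and supported in $[4,5]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put

$$P_z(t)=\frac1m\sum_{0\le b<N,\ b\delta\le t}(z(b)+1),$$

and, for $t\in[\eta,1-\eta]$,

$$G_-(t)=\int\kappa(v)\,[P_z(t-hv)-P_z(hv)]\,dv,$$

$$G_+(t)=1-\int\kappa(v)\,[P_z(1-hv)-P_z(t+hv)]\,dv.$$

Define

$$AG(t)=G(t)-\frac1{2k+1}\sum_{|l|\le k}G(t+l\delta),\qquad\varphi_\pm=\theta\,w_\pm(G_\pm)\,AG_\pm,$$

with $\varphi_\pm=0$ outside the support of $\theta$. Let $d_j^\pm$ be the number

$$\delta^{-1}[\varphi_\pm(t_{j+1})-2\varphi_\pm(t_j)+\varphi_\pm(t_{j-1})]\tag{6}$$

truncated to the interval $[-\delta\sqrt h,\delta\sqrt h]$. If the sample has at most $\rho m+1$ outliers, set

$$\hat f=\hat f_S+u,\qquad u=\sum_{j\in\mathcal J}(d_j^-V_j^-+d_j^+V_j^+).$$

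At all other samples set $\hat f=\hat f_S$.

*The axioms.* By Lemma 2(c) and the truncation, $|u|\le Cm\delta\sqrt h\,\hat f_S$. This is the stated comparison with $\hat f_S$, and it makes $\hat f$ nonnegative for large $m$.

A sample with at most $\rho m+1$ outliers has $|z|\ge m-\rho m-1-N\ge(1-\rho-\varepsilon)m$. By Lemma 2(b), $u$ then has sum zero on every component. So $\hat f$ is a density and satisfies CE at every sample.

By the support of $\kappa$, the coefficient $d_j^-$ depends only on the coordinates in $[k..j-k]$, and $d_j^+$ only on those in $[j+k+1..N-k-1]$. Thus $u$ is blind, by Lemma 2(a). If $\mathbf X$ has at most $\rho m$ outliers, the formula $\hat f_S+u$ applies to both $\mathbf X$ and $\mathbf X\setminus X_l$. Hence F holds at $\mathbf X$.

*An event of high probability.* Let the sample come from $f\in\mathcal H$. Define $\bar G_\pm$ like $G_\pm$, with $n(b)$ in place of $z(b)+1$, and put $\Delta_\pm=\bar G_\pm-P$. With this replacement, $P_z$ has expectation $P+O(\delta)$. Taylor's formula and the moments of $\kappa$ give, on $[\eta,1-\eta]$,

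$$|E\Delta_\pm^{(\nu)}(t)|\le C(h^{s+1-\nu}+\delta h^{-\nu})\le Ch^{s+1-\nu}\qquad(\nu=0,1,2).$$

For $0\le\nu\le3$, the derivative $\bar G_\pm^{(\nu)}(t)$ is an average of $m$ independent terms bounded by $Ch^{-\nu}$. For $\nu\ge1$, each term is nonzero with probability at most $Ch$. Consequently

$$E\,\Delta_\pm(t)^2+E\,\Delta_\pm'(t)^2\le C\Big(h^{2s}+\frac1{mh}\Big)\le Ch^{2s}.\tag{7}$$

Let $\Omega$ be the event on which the following three conditions hold:

1. Every bin of $[0,1)$ contains at least two observations, so that $O=[0..N-1]$ and $G_\pm=\bar G_\pm$.
2. The empirical distribution function is uniformly within $\varepsilon/2$ of $P$.
3. $|\Delta_\pm^{(\nu)}|\le h$ on $[\eta,1-\eta]$ for $\nu=0,1,2$.

The first fails with probability at most $Ne^{-c\log^2m}$, since $f\ge\tau$. The second fails with probability at most $Ce^{-cm}$, by Hoeffding's inequality at finitely many quantiles. For the third, the biases are $o(h)$ because $s>2$. At a fixed $t$, Bernstein's inequality bounds the probability that $|\Delta_\pm^{(\nu)}(t)|>h/2$ by $2e^{-cmh^5}$. The derivatives up to order three are bounded by $Ch^{-3}$, so a union bound over $O(h^{-4})$ grid points suffices. As $mh^5$ grows like a positive power of $m$, we obtain $\Pr(\Omega^c)=o(m^{-2})$, uniformly in $f$.

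*The correction on $\Omega$.* Since $P'''$ is bounded, $AP$ and its first two derivatives are $O(h)$. By condition 3 the same is true of $AG_\pm$, while $G_\pm'$ and $G_\pm''$ are bounded. Thus $|\varphi_\pm''|\le Ch$, and no truncation occurs in (6).

If $d_j^-\ne0$, then $G_-(t)<1-\rho-5\varepsilon$ at some $t$ within $\delta$ of $t_j$. Therefore $P(t_j)\le1-\rho-4\varepsilon$ for large $m$. Also $1-P(1-\eta)\le\varepsilon$. Together with condition 2, these bounds give the hypothesis of Lemma 2(d), so $V_j^-=S_j$. Symmetrically, $d_j^+\ne0$ implies $V_j^+=S_j$.

Second differences of a finitely supported sequence satisfy $\sum_jd_j^\pm=\sum_jj\,d_j^\pm=0$. Hence (5) gives, with $\varphi=\varphi_-+\varphi_+$,

$$u(i)=\sum_{j<i}(d_j^-+d_j^+)=\frac1\delta\int_{i\delta}^{(i+1)\delta}\varphi'(t)\,dt\qquad(0\le i<N).\tag{8}$$

*The risk.* Let bin $i$ meet $\{x:P(x)\in K\}$. For large $m$ we have $\theta=1$ and $w_-(P)+w_+(P)=1$ on this bin. There,

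$$\varphi-AP=\sum_\pm\Big([w_\pm(G_\pm)-w_\pm(P)]\,AG_\pm+w_\pm(P)\,A\Delta_\pm\Big)$$

on $\Omega$, and so

$$|\varphi'-(AP)'|\le C\sum_\pm\big(|\Delta_\pm|+|\Delta_\pm'|+|A\Delta_\pm|+|A\Delta_\pm'|\big).$$

By (7), the right side has second moment at most $Ch^{2s}$. The average of $(AP)'$ over bin $i$ is exactly $\bar f(i)-E\hat f_S(i)$, where $\bar f(i)$ is the average of $f$ over the bin. From (8) we conclude that

$$E\Big[\mathbf 1_\Omega\big(u(i)-\bar f(i)+E\hat f_S(i)\big)^2\Big]\le Ch^{2s}.$$

We also have $\operatorname{Var}\hat f_S(i)\le C/(mh)$, and $|f-\bar f(i)|\le C\delta$ on the bin. So the event $\Omega$ contributes at most $Ch^{2s}$ to the risk. Finally, $\hat f\le2\hat f_S\le1/h$ at every sample, so $\Omega^c$ contributes $o(h^{-2}m^{-2})=o(h^{2s})$. □

**Proof of Theorem 1.** Theorem 4 is the upper bound in (a). For the upper bound in (b), take the Shapley estimator with $h\asymp m^{-1/5}$ and $\delta\le h^2$. Away from the endpoints its bias is $O(h^2)$ and its variance is $O(1/(mh))$.

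For the lower bounds, choose a compact interval $I$ of positive length in the interior of $K$. In case (b), choose it also inside $(1-\rho,\rho)$. Decreasing $L$ can only decrease the minimax risk, and $|P(t)-t|\le L$ on $[0,1]$. We may therefore assume that $P(I)\subset K$ for all $f\in\mathcal H$. Then (b) follows from Theorem 3. Part (a) follows from the classical bound

$$\sup_{f\in\mathcal H}E\int_I(\hat f-f)^2\ge c\,m^{-2s/(2s+1)},$$

which holds for all estimators and is obtained from perturbations of the uniform density supported in $I$ (Bretagnolle and Huber (1979); Tsybakov (2009), chapter 2).

For the last assertion, note that $P([\gamma,1-\gamma])\subset[\tau\gamma,1-\tau\gamma]$, which gives the upper bounds. The lower bounds follow as above, with $I$ a small interval around $1/2$. □

## 6 Final discussion

In the model studied here, the slow rate imposed by component efficiency and fairness comes from samples with about half or more of their observations outside the support. Requiring the axioms whenever at most 49 percent of the observations are outliers costs nothing in the rate. Requiring them up to 51 percent makes the rate of the Shapley estimator optimal around the median.

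The estimator of Theorem 4 is meant to show what the axioms allow, and we do not propose it for practical use. It relies on the known support and on a positive lower bound for the density, and it does not correct the error at the endpoints. Theorem 1 also leaves open the case in which $K$ meets $[1-\rho,\rho]$ only at an endpoint of that interval. In particular, we have not determined the rate around the median when $\rho$ is exactly $1/2$.
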